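# Undecidability and gap theorems for the Glauber dynamics on MSO-definable set systems in bounded-treewidth graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eppstein and Frishberg proved rapid mixing for several Glauber dynamics in graphs of bounded treewidth, and asked whether their framework extends to all structures covered by Courcelle's theorem. We study this question for downward-closed set families definable in monadic second-order logic. On labelled paths, and with minimal forbidden sets of size at most four, it is undecidable whether the worst-case mixing time is polynomial for every fixed $\lambda>0$ or $2^{\Omega(n)}$ for every fixed $\lambda>0$. With forbidden sets of unbounded size, intermediate rates such as $n^{\Theta(\log^* n)}$ also occur on paths.

In contrast, we prove decidable gap theorems when the worst case is also taken over all restrictions of the ground set. For minimal forbidden sets of bounded size and fixed $\lambda$, the mixing time in bounded treewidth is then either $n^{O(\log n)}$ or $2^{\Omega(n)}$. For arbitrary forbidden sets, in the worst case over $1/n\le\lambda\le n$, it is either quasipolynomial or at least $\exp\exp((\log n)^{\Omega(1)})$. Examples on trees attain $n^{\Theta(\log n)}$ in the first setting and $\exp\exp(\Theta(\sqrt{\log n}))$ in the second.

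## 1 Introduction

Every downward-closed family of sets carries a *Glauber dynamics*. This chain repeatedly picks a random element and tries to insert or delete it, with a bias $\lambda>0$, without leaving the family. Eppstein and Frishberg [13] showed that it mixes in polynomial time for the independent sets of a bounded-treewidth graph, and they proved similar results for dominating sets, $b$-edge covers and other structures. All of their structures are definable in monadic second-order logic (MSO). In their open questions they asked whether the framework extends to every structure to which Courcelle's theorem applies.

An unconditional extension is easily refuted: the dynamics on bipartite subgraphs already needs exponential time in treewidth two (Section 4.2). The substance of the question is therefore which formulas mix rapidly, and what can happen to the others.

### 1.1 Our contribution

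We show that no framework with effectively verifiable conditions captures exactly the rapidly mixing formulas, because these formulas are not recursively enumerable. We also show that there is no gap between polynomial and superpolynomial mixing. Both statements hold on labelled paths and for every fixed $\lambda$.

Divide-and-conquer proofs, however, usually establish more than rapid mixing. They pass to subproblems in which some elements are forbidden, and their bounds degrade mildly with $\lambda$. We show that for these stronger conclusions there is a decidable boundary, and that every downward-closed MSO family beyond it obeys a strong lower bound.

### 1.2 Main results

Let $\varphi(S)$ be an MSO formula whose free variable is a set of vertices or a set of edges. Graphs are simple and have vertex labels from a finite alphabet. Write $\mathcal F_\varphi(G)=\{S: G\models\varphi(S)\}$. We call $\varphi$ *monotone* if this family is always nonempty and closed under subsets. An *obstruction* is a minimal set not in the family. The *restriction* of a family to a set $U$ consists of its members contained in $U$.

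For a class $\mathcal G$ of graphs, we consider three worst-case mixing times:

- $\tau_\lambda(n)$ is the maximum over graphs in $\mathcal G$ with at most $n$ vertices.
- $\tau^*_\lambda(n)$ is the maximum over these graphs and all restrictions.
- $\tau^*(n)$ is the maximum of $\tau^*_\lambda(n)$ over $1/n\le\lambda\le n$.

Put $\hat\lambda=\max\{\lambda,1/\lambda\}$. Section 2 gives the remaining definitions.

**Theorem 1.** *From a counter machine $M$ one can compute a monotone formula, with obstructions of size at most four, that behaves as follows on labelled paths.*

1. *If $M$ does not halt from zero counters, then $\tau_\lambda(n)\le(n\hat\lambda)^{O(1)}$ for all $\lambda>0$, with an absolute constant in the exponent.*
2. *If $M$ halts, then $\tau_\lambda(n)\ge 2^{\Omega(n)}$ for every fixed $\lambda>0$.*

**Theorem 2.** *Let $g$ be a nondecreasing integer function with $1\le g(r)\le r$ and $g(r)/\log r\to\infty$, computable in space $O(\log r)$. There are a monotone formula and an $\varepsilon>0$ such that, on labelled paths and for every fixed $\lambda>0$,*
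$$2^{\Omega(g(\lfloor n^\varepsilon\rfloor))}\le\tau_\lambda(n)\le 2^{O(g(n))}.$$

In particular, the rates $n^{\Theta(\log^*n)}$, $n^{\Theta(\log\log n)}$ and $2^{\Theta(\log^a n)}$ all occur, the last for every rational $a>1$.

The next two theorems apply to every MSO-definable class of bounded treewidth, such as the class of all graphs of treewidth at most $t$.

**Theorem 3.** *Let $\mathcal G$ be such a class, and let $\varphi$ be monotone with obstructions of bounded size. Exactly one of the following holds, and it is decidable which.*

1. *$\tau^*_\lambda(n)\le n^{O(\log n)}$ for every fixed $\lambda>0$. If $\mathcal G$ has bounded pathwidth, the bound is $n^{O(1)}$.*
2. *$\tau^*_\lambda(n)\ge 2^{\Omega(n)}$ for every fixed $\lambda>0$.*

**Theorem 4.** *Let $\mathcal G$ be such a class, and let $\varphi$ be any monotone formula.*

1. *If $\mathcal G$ has bounded pathwidth, then either $\tau^*(n)\le n^{O(1)}$ or $\tau^*(n)\ge\exp(n^{\Omega(1)})$.*
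2. *In general, either $\tau^*(n)\le\exp((\log n)^{O(1)})$ or $\tau^*(n)\ge\exp\exp((\log n)^{\Omega(1)})$.*

*In both parts it is decidable which alternative holds.*

The decision procedures take as input $\varphi$, a sentence defining $\mathcal G$, and the width bound. Our last theorem limits how far Theorems 3 and 4 can be improved.

**Theorem 5.** *There are monotone formulas with the following behaviours.*

1. *On labelled trees, with obstructions of size at most two, both $\tau_\lambda(n)$ and $\tau^*_\lambda(n)$ are $n^{\Theta(\log n)}$ for every fixed $\lambda>0$.*
2. *For each integer $k\ge1$, on an MSO-definable class of bounded pathwidth, $\tau^*(n)=\exp(n^{1/k+o(1)})$.*
3. *On labelled trees, $\tau^*(n)=\exp\exp(\Theta(\sqrt{\log n}))$.*

*Moreover, for monotone formulas on labelled trees, it is undecidable to distinguish $\tau_1^*(n)=O(n^3)$ from $\tau_1^*(n)\ge\exp(\Omega(n^{\log_3 2}))$.*

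### 1.3 The technique: interfaces and splices

For Theorems 1 and 2 we divide a path into blocks. Each block may hold a red pair or a blue pair of elements, and red pairs must precede blue pairs. We arrange that a block offers more red pairs than blue pairs exactly when it records a halting computation. If there is no such block, the interface between the colours sees a monotone potential. If there is one, we can build a potential with two deep wells. Both colours have weight $\lambda^2$, so the comparison does not depend on $\lambda$.

For Theorems 3 and 4 we take members of the family on the two sides of a separator and count the deletions needed to repair their union. Cheap repairs give a flow with small congestion. We prove a converse: if a random subset of the union is rarely a member, then the restriction to the union has a bottleneck. Pumping arguments then give the gaps.

### 1.4 Prior work

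Chen [7] improved the exponents of [13] for the hardcore model and for colourings. Marin [15] gave upper and lower bounds for the hardcore model in terms of pathwidth and related parameters. Bordewich and Kang [6] proved rapid mixing in bounded treewidth for a class of models without hard constraints. We know of no earlier undecidability or gap theorem for the mixing times of MSO-definable families. Our flow in Section 4.1 adapts the usual sweep along a linear order [3, 6, 12].

Other one-dimensional systems are known to simulate computation. Examples are quantum spin chains, whose spectral gap is undecidable [2], reconfiguration problems of bounded bandwidth [19], and dynamics built from word problems [1]. In our chains reachability is trivial, since every state leads to the empty set by deletions. The undecidability comes from the stationary weights.

Checking a counter-machine transcript by equality tests, and testing equality with a quadratic expression, are ideas from the theory of probabilistic automata [9, 17]. The repair cost is a quantity of the kind computed by distance automata, for which Simon [18] exhibited growth rates $n^{1/k}$. Our decision procedures rest on a theorem of Colcombet and Löding [8]. Ding and Mossel [11] proved rapid mixing for dense monotone families. They also gave a slow example with two subcubes, which Lemma 15 generalizes.

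### 1.5 Paper organization

Section 2 gives background. Section 3 proves Theorems 1 and 2, Section 4 proves Theorems 3 and 4, and Section 5 proves Theorem 5. Appendix A discusses the hypotheses and lists open questions.

## 2 Preliminaries

### 2.1 Glauber dynamics

Let $\mathcal F$ be a nonempty downward-closed family on a ground set $U$ of size $m$.

**Definition 6.** In one step from $S\in\mathcal F$, the *Glauber dynamics* chooses $x\in U$ uniformly. It proposes $S\cup\{x\}$ with probability $\lambda/(1+\lambda)$ and $S\setminus\{x\}$ otherwise. It accepts the proposal if the proposed set is in $\mathcal F$.

A *move* is a pair of members differing in one element. The *weight* of a set is $w(S)=\lambda^{|S|}$. For $P\subseteq U$, let $Z(P)$ be the total weight of the members contained in $P$. Write $Z=Z(U)$ and $\bar P=U\setminus P$. The stationary distribution is $\pi=w/Z$, and $\pi_{\min}\ge(1+\hat\lambda)^{-m}$. Downward closure gives, for $I\sim\pi$ and $X\subseteq P$,
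$$\Pr[I\cap P=X]\le w(X)Z(\bar P)/Z. \tag{1}$$

### 2.2 Mixing time

The mixing time $\tau$ is the least time at which the total variation distance to $\pi$ is at most $1/4$ from every start. The chain is reversible, and its eigenvalues are nonnegative because its kernel is an average of orthogonal projections. Its conductance $\Phi$ therefore satisfies [14]
$$1/(4\Phi)\le\tau\le\lceil 2\Phi^{-2}\ln(4/\pi_{\min})\rceil .$$
We use these bounds in the following forms.

**Lemma 7.** *Suppose $0<\pi(\mathcal A)\le1/2$, and $\partial$ contains an endpoint of every move between $\mathcal A$ and its complement. Then $\tau\ge\pi(\mathcal A)/(4\pi(\partial))$.*

*Proof.* By reversibility, the stationary flow out of $\mathcal A$ is at most $\pi(\partial)$. ∎

**Lemma 8.** *Suppose a random sequence of moves starts at $I\sim\pi$, ends at a state independent of $I$, and visits each state $T$ with probability at most $C\pi(T)$. Then $\tau=O(C^2m^3\hat\lambda^3)$.*

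*Proof.* Let $\pi(\mathcal A)\le1/2$, and let $\partial$ be the set of states in $\mathcal A$ with a move out of $\mathcal A$. If the sequence ends in $\mathcal A$ with probability $\nu$, then its ends lie on different sides of the cut with probability
$$\pi(\mathcal A)(1-\nu)+(1-\pi(\mathcal A))\nu\ge\pi(\mathcal A).$$
In that event it visits $\partial$, so $\pi(\mathcal A)\le C\pi(\partial)$. Every move has transition probability at least $1/(m(1+\hat\lambda))$. Hence $\Phi\ge1/(Cm(1+\hat\lambda))$. ∎

### 2.3 Treewidth and tree automata

MSO formulas may quantify over vertices, edges, and sets of either. A *term* is a finite ordered binary tree with labelled nodes. A *comb* is a term in which every right child is a leaf. Leaves with certain labels are called *elements*.

We use the automaton form of Courcelle's theorem [10]. We combine it with the fact that a graph of treewidth $t$ has a binary tree decomposition of width $3t+2$ and logarithmic height [4].

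**Lemma 9** ([4, 10]). *Given $\varphi$, $t$, and an MSO-definable class $\mathcal G$ of treewidth at most $t$, one can compute a finite alphabet and a deterministic bottom-up automaton that reads a term with a set of its elements marked, such that the following hold.*

1. *If the automaton accepts some marking of a term with $N$ nodes, then the term encodes a graph $G\in\mathcal G$ with $O(N)$ vertices. The elements of the term form the ground set of $\mathcal F_\varphi(G)$, and the accepted markings are exactly its members.*
2. *Every $n$-vertex graph in $\mathcal G$ is encoded in this way by a term of height $O(\log n)$. If its pathwidth is at most $t$, it is also encoded by a comb.*

*Cost MSO* extends MSO by atoms $|X|\le N$, which may occur only positively. The value of a sentence on a structure is the least $N$ that makes it true.

**Lemma 10** (Colcombet and Löding [8]). *It is decidable whether the value of a cost MSO sentence is bounded over all terms on a given finite alphabet.*

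In our constructions the input must have a stated MSO-definable format. On all other graphs we let the family be $\{\emptyset\}$.

## 3 Labelled paths: undecidability and intermediate rates

### 3.1 Partitioning the path into blocks

We read a labelled path as a word, starting from an end marked in its label. Every regular property of words is MSO-definable.

Fix a deterministic counter machine with increment, decrement, zero-test and halt instructions. Encode one *step* by an instruction letter followed, for each counter $c$, by a word $(\mathsf o_c\mathsf n_c)^k$. Append one more $\mathsf n_c$ if the step increments $c$, and one more $\mathsf o_c$ if it decrements $c$. The numbers of letters $\mathsf o_c$ and $\mathsf n_c$ represent the old and new values of the counter.

Each counter $c$ and each two consecutive steps define a *test* $(X,Y,z)$. Here $X$ is the set of $\mathsf n_c$-positions of the earlier step, $Y$ is the set of $\mathsf o_c$-positions of the later step, and $z$ is the position of the later instruction letter.

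A *transcript* is a sequence of steps, enclosed in two brackets, that satisfies the following regular conditions:

- The first step has the initial instruction and zero counters. For Theorem 2, the first counter instead holds an arbitrary positive input.
- Each later instruction is the correct successor of the preceding step, and the last instruction is halt.
- In every test, $|X|\equiv|Y|\pmod 2$.

A transcript is *valid* if $|X|=|Y|$ in every test. The valid transcripts are exactly the records of halting runs.

For Theorem 2 only, we insert an extra letter, called a *key*, after each $\mathsf n_1$ of the last step. The positions that are not keys form the *body* of the transcript.

We colour some pairs of body positions. For each test, the pairs inside $X$ and the pairs inside $Y\cup\{z\}$ are *blue*, and the pairs with one position in $X$ and one in $Y$ are *red*. The two brackets form one further red pair. No pair is coloured twice. Writing $x=|X|$ and $y=|Y|$, we have
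$$\#\text{blue}-\#\text{red}=-1+\sum_{\text{tests}}\left[\binom x2+\binom{y+1}2-xy\right]=-1+\sum_{\text{tests}}\frac{(x-y)(x-y-1)}2 .$$
Each $x-y$ is even. So this number is $-1$ for a valid transcript and nonnegative for an invalid one.

A *filler* is a fixed word of two new letters. Its two positions form its body and are a blue pair. It has no keys and counts as invalid. A *block* is a transcript or a filler, and our inputs are the concatenations of blocks.

For a block with $N$ body positions, put
$$\rho=1+N\lambda+\#\text{red}\cdot\lambda^2,\qquad \beta=1+N\lambda+\#\text{blue}\cdot\lambda^2 .$$
Then, for every $\lambda>0$,
$$\rho=\beta+\lambda^2\ \text{ for valid blocks},\qquad \rho\le\beta\ \text{ for invalid blocks}. \tag{2}$$

A set $S$ of positions *locks* a block if the block has no keys or $S$ contains one of its keys.

**Definition 11.** A set $S$ belongs to $\mathcal F$ if both of the following hold.

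- **(F1)** $S$ meets each body in the empty set, a singleton, a red pair or a blue pair.
- **(F2)** There are no $i<j$ such that $S$ has a blue pair in block $i$, has a red pair in block $j$, and locks all of the blocks $i+1,\dots,j$.

This family is downward closed, and an MSO formula for it is computable from the machine. When there are no keys, its obstructions have size at most four.

### 3.2 Slow mixing when a valid block is repeated

**Lemma 12.** *Let $\mathsf f$ be the filler, and let $\mathsf v$ be a valid block with $N$ body positions and $s\ge0$ keys. For all sufficiently large $k\ge N^2$, the mixing time on $\mathsf f^k\mathsf v^k$ satisfies*
$$1/\tau=O\!\left(k e^{-\Omega(k/N^2)}+ks(1+\lambda)^{-s}\right).$$
*All constants depend only on $\lambda$.*

*Proof.* Let $\rho,\beta$ be the values for $\mathsf v$, and put $\theta=\rho/\beta=1+\lambda^2/\beta$. Since $N\ge3$,
$$1+\Omega(N^{-2})\le\theta\le1+\frac{\lambda^2}{1+3\lambda}<\frac{(1+\lambda)^2}{1+2\lambda}. \tag{3}$$

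Let $\mathcal A$ consist of the members that lock every block and contain a red pair. Such a member is given by three independent choices:

- at most one position in each filler;
- a nonempty set of keys in each copy of $\mathsf v$, if $s>0$;
- a configuration on the bodies of these copies that satisfies (F1), has a red pair, and has no blue pair before a red pair.

The weight of $\mathcal A$ is at most $(1+2\lambda)^k(1+\lambda)^{sk}(k+1)\rho^k$. The members without red pairs have weight $(1+\lambda)^{2k}(1+\lambda)^{sk}\beta^k$. By (3), $\pi(\mathcal A)\le1/2$ for large $k$.

A state can leave $\mathcal A$ in one move only if it has exactly one red pair or exactly one key in some block. Conditional on $\mathcal A$, the first event has probability at most
$$\frac{k\rho\beta^{k-1}}{\rho^k-\beta^k}=\frac{k\theta}{\theta^k-1}=O\!\left(ke^{-\Omega(k/N^2)}\right).$$
The second is impossible if $s=0$, and otherwise has conditional probability at most $ks\lambda/((1+\lambda)^s-1)$. Apply Lemma 7. ∎

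### 3.3 Flow construction

**Lemma 13.** *Suppose every valid block of an input of length $n$ has at least one key and at most $s$ keys. (If there are no valid blocks, take $s=0$.) Then $\tau\le n^{O(1)}(2\hat\lambda)^{O(s+1)}$, with absolute constants.*

*Proof.* Number the blocks $1,\dots,\ell$. Order the positions block by block, putting the keys first within each block. A *prefix at block $i$* consists of all earlier blocks and an initial part, possibly empty or complete, of the keys of block $i$.

Call a set $E$ of positions *small* if it is contained in the union of one body and the keys of at most two valid blocks. Put $\Gamma=n^2(2\hat\lambda)^{2s+2}$. For small $E$ and any $T\in\mathcal F$,
$$Z(E)\le\Gamma,\qquad w(T\cap E)\ge1/\Gamma .$$

For $i<b\le\ell+1$, let $B_{ib}$ be the union of the bodies of the blocks strictly between $i$ and $b$. Let $\beta_{ib}$ be the product of their values $\beta$. This is the total weight of the subsets of $B_{ib}$ that satisfy (F1) and have no red pair.

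Call a subset of $B_{ib}$ *ordered* if it satisfies (F1) and has no blue pair before a red pair. An ordered set has a dividing point with no blue pair before it and no red pair after it. Summing over the dividing points and using (2) gives
$$\sum_{\text{ordered }S\subseteq B_{ib}}w(S)\le n\beta_{ib}\quad\text{if all blocks strictly between $i$ and $b$ are invalid}. \tag{4}$$

**A bound at each prefix.** We claim that every prefix $P$ at a block $i$ satisfies
$$Z(P)Z(\bar P)\le n^2\Gamma Z. \tag{5}$$

For a member $Y\subseteq\bar P$, let $b>i$ be the first block that is valid or is not locked by $Y$. Take $b=\ell+1$ if there is none. Fix $b$. Let $E$ be the body of block $i$, together with the keys of block $b$ if that block is valid.

Split $Y$ into $Y\cap E$, the ordered set $Y\cap B_{ib}$, and a remainder $R$. By (4), the sets $Y$ with this value of $b$ have total weight at most $\Gamma n\beta_{ib}\sum_R w(R)$. Here the sum is over the remainders that occur.

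Let $X\subseteq P$ be a member, and let $X'\subseteq B_{ib}$ satisfy (F1) and have no red pair. Every red pair of $X\cup X'\cup R$ lies before block $i$ or in a block numbered at least $b$. Block $b$, if it exists, is not locked. So a violation of (F2) would lie entirely in $X$ or entirely in $R$, which is impossible. Hence $X\cup X'\cup R\in\mathcal F$, and
$$Z(P)\,\beta_{ib}\sum_Rw(R)\le Z.$$
Summing over $b$ proves (5).

**The random path.** Take independent $I,J\sim\pi$. Independently take a set $J'$ of body positions that satisfies (F1) and has no red pair, with probability proportional to its weight.

Call a block a *start* if it is the first block, is valid, or is not locked by $J$. The starts divide the blocks into segments $[a,b)$, which we process from right to left. When we reach $[a,b)$, the current set agrees with $I$ before block $b$. From block $b$ on it agrees with $J$, except that it contains no key of block $b$. We perform four steps.

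1. For $i=b-1,\dots,a$, empty the body of block $i$ and refill it from $J'$. Then set the keys of block $i$ to their values in $J$, from last to first.
2. If block $a$ is valid, delete its keys.
3. For $i=a,\dots,b-1$, empty the body of block $i$ and refill it from $J$.
4. If block $b$ is valid, restore the keys it has in $J$.

Every set visited is in $\mathcal F$. Condition (F1) is clear, so consider (F2). In steps 1–3, block $b$ is unlocked or does not exist, and from $b$ on the set is contained in $J$. So only red pairs before $b$ matter. In steps 1 and 2, the set agrees with $I$ up to and including any block before $b$ that holds a red pair. In steps 3 and 4, block $a$ is unlocked or first, and the set agrees with $I$ before $a$. From $a$ up to any block of $[a,b)$ that holds a red pair, it is contained in $J$. In step 4 it is contained in $J$ everywhere from $a$ on.

The path ends at $J$, possibly without the keys of block 1. This state is independent of $I$.

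**Congestion.** Every visited state $T$ has the following description. There are indices $a\le i<b$ and a prefix $P$, at block $i$ in step 1 and at block $a$ otherwise. In steps 2 and 4 take $i=a$ and $i=b-1$, respectively. Let $E$ consist of the body of block $i$ and the keys outside $P$ of the valid blocks among $a,b$. Let $D$ be the complement of $P\cup B_{ib}\cup E$. Then:

- $T$ agrees with $I$ on $P$, with $J'$ on $B_{ib}$, and with $J$ on $D$.
- The blocks strictly between $i$ and $b$ are invalid and locked by $J$. In particular, $J\cap B_{ib}$ is ordered.

Fix $T$ and one of the at most $n^4$ tuples $(a,i,b,P)$. Use (1) for $I$. For $J$, sum over its intersections with $P$, $E$ and $B_{ib}$, using (4). By independence, the description holds with probability at most
$$\frac{w(T\cap P)Z(\bar P)}Z\cdot\frac{w(T\cap B_{ib})}{\beta_{ib}}\cdot\frac{w(T\cap D)\,Z(P)\,\Gamma\, n\beta_{ib}}Z .$$
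By (5) and $w(T\setminus E)\le\Gamma w(T)$, this is at most $n^3\Gamma^3\pi(T)$. Lemma 8 now applies with $C=n^7\Gamma^3$. ∎

### 3.4 Derivation of the bounds

*Proof of Theorem 1.* Use the construction without keys. If $M$ does not halt, there are no valid blocks, and Lemma 13 applies with $s=0$. If $M$ halts, apply Lemma 12 to its valid transcript. Here $N$ is a constant, $s=0$, and we can take $k=\Theta(n)$. ∎

The nonhalting counter machines are not recursively enumerable [16]. So neither are the monotone formulas that mix rapidly on labelled paths.

*Proof of Theorem 2.* A Turing machine computing $g(r)$ in space $O(\log r)$ takes $r^{O(1)}$ steps. The standard simulation [16] stores the two halves of its tape in counters, whose values are $r^{O(1)}$. So some counter machine, on input $r$, halts after $r^{O(1)}$ steps with $g(r)$ in its first counter. Use the construction with keys for this machine. The valid transcript for input $r$ has $s=g(r)$ keys and $N$ body positions, where $r\le N\le r^{O(1)}$.

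In a word of length at most $n$, every valid block has between $1$ and $g(n)$ keys. Lemma 13 gives $\tau_\lambda(n)\le n^{O(1)}2^{O(g(n))}=2^{O(g(n))}$.

For the lower bound, apply Lemma 12 with $k=sN^2$. Since $\log k=O(\log r)=o(s)$, the mixing time is at least $2^{\Omega(s)}$. The word has length $r^{O(1)}$, so we may take $r=\lfloor n^\varepsilon\rfloor$ for a small constant $\varepsilon$. ∎

## 4 Restrictions: gap theorems in bounded treewidth

Fix $\varphi$, $\mathcal G$ and the automaton of Lemma 9. Let $q$ be its number of states. For a node $v$ of a term, let $U_v$ be the set of elements in the subterm at $v$.

A *repair* of a set $S$ is a subset $X\subseteq S$ with $S\setminus X\in\mathcal F$. The *defect* of $S$ is the least size of a repair. A *splice* consists of a term, a node $v$, and two members $A\subseteq U_v$ and $B\subseteq\overline{U_v}$. Its repairs and its defect are those of $A\cup B$.

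### 4.1 Small defect gives a flow

**Lemma 14.** *Suppose the ground set has a linear order such that, for every prefix $P$ and all members $A\subseteq P$ and $B\subseteq\bar P$, the set $A\cup B$ has defect at most $d$. Then every restriction mixes in time $(2m\hat\lambda)^{O(d+1)}$.*

*If all splices of a term of height $h$ have defect at most $D$, the hypothesis holds with $d=(h+1)D$. For a comb it holds with $d=D$.*

*Proof.* The hypothesis passes to restrictions, so it suffices to treat $\mathcal F$ itself. The sets of size at most $d$ have total weight at most $(1+m\lambda)^d$. Hence $Z(P)Z(\bar P)\le(1+m\lambda)^dZ$.

Take independent $I,J\sim\pi$ and put $H_P=(J\cap P)\cup(I\cap\bar P)$. By (1), for every set $H$,
$$\Pr[H_P=H]\le(1+m\lambda)^d\,w(H)/Z.$$
Delete a smallest repair from each $H_P$. This gives a sequence of members leading from $I$ to $J$. Join consecutive members by deleting down to their intersection and then inserting.

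Every state $T$ on this path is obtained from some $H_P$ by deleting at most $2d+1$ elements. So $T$ is visited with probability at most $(m+1)(1+m\lambda)^{3d+1}\pi(T)$, and Lemma 8 applies.

For the last statement, order the elements from left to right. A prefix is a disjoint union of at most $h+1$ sets $U_v$, and in a comb one such set suffices. Starting from $B$, add the parts $A\cap U_v$ one at a time and repair after each addition. Each addition is a splice, so it costs at most $D$ deletions. ∎

### 4.2 An unlikely union gives a bottleneck

Given $A$ and $B$, let $\mu$ be the product measure that includes each element of $A\cup B$ with probability $p=\lambda/(1+\lambda)$. The stationary distribution of the restriction to $A\cup B$ is $\mu$ conditioned on $\mathcal F$.

**Lemma 15.** *Let $A,B$ be disjoint members. Suppose the subsets of $A$ and the subsets of $B$ are partitioned into classes, at most $W$ in total, so that for $X\subseteq A$ and $Y\subseteq B$ the membership of $X\cup Y$ in $\mathcal F$ depends only on their classes. If $\mu(\mathcal F)\le e^{-K}$ with $K>0$, then the restriction to $A\cup B$ has*
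$$\tau\ge\frac{e^{K/(2W+2)}}{4W}.$$

*Proof.* Put $\eta=e^{-K/(2W+2)}$. The restriction has at least two states, so $\tau\ge1$ and we may assume $\eta<1/W$.

One of the intervals $(\eta^{j+1},\eta^j]$ with $0\le j\le W$ contains the probability of no class. Call a class *heavy* if its probability exceeds $\eta^j$, and *light* otherwise. The light classes have total probability at most $W\eta^{j+1}<1$, so each side has a heavy class.

Let $\mathcal A$ consist of the members $X\cup Y$ with $X$ in a heavy class. Let $\mathcal B$ consist of those with $Y$ in a heavy class. Both are nonempty, since all subsets of $A$ and of $B$ are members. They are disjoint, since a common member would give $\mu(\mathcal F)>\eta^{2j}\ge e^{-K}$. By symmetry, assume $\pi(\mathcal A)\le1/2$.

Let $\mathcal Y$ be the collection of sets $Y\subseteq B$ that occur in members of $\mathcal A$, and let $y$ be its probability. Each $Y\in\mathcal Y$ is compatible with an entire heavy class, so $\mu(\mathcal A)\ge\eta^jy$.

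A move that changes $Y$ stays in $\mathcal A$. Thus every move out of $\mathcal A$ ends at a state with $X$ in a light class and $Y\in\mathcal Y$. These states have measure at most $W\eta^{j+1}y$. Lemma 7 gives $\tau\ge1/(4W\eta)$. ∎

The lemma applies to every splice with $W=q+2^q$. Classify $X$ by the state it produces at $v$. Classify $Y$ by the set of states at $v$ that lead to acceptance.

It also gives the example from the introduction. Join two vertices by $k$ paths of length two and $k$ paths of length three, with edge sets $A$ and $B$ respectively. A subgraph is bipartite unless it contains a whole path of each kind. So $W=4$ and $\mu(\mathcal F)\le2(1-p^3)^k$, and the mixing time is $2^{\Omega(k)}$.

### 4.3 Fixed $\lambda$: bounded obstructions

*Proof of Theorem 3.* Encode $v,A,B$ in the node labels. The defect is then the value of the cost MSO sentence "if $(v,A,B)$ is a splice, then it has a repair $X$ with $|X|\le N$." By Lemma 10, we can decide whether the defects of all splices are bounded. If they are, Lemmas 9 and 14 give the first alternative.

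Suppose they are not, and let $r$ bound the size of an obstruction. For any $k\ge1$, take a splice of defect greater than $rk$. The union of a maximal collection of disjoint obstructions in $A\cup B$ is a repair. So $A\cup B$ contains $k$ disjoint obstructions. Intersect $A$ and $B$ with their union. The result is a splice with
$$|A\cup B|\le rk,\qquad\mu(\mathcal F)\le(1-p^r)^k .$$

It remains to shrink the term, which we do by the usual protrusion replacement [5]. Keep the root, the node $v$, the leaves in $A\cup B$, and all their lowest common ancestors. Removing these $O(k)$ nodes leaves $O(k)$ pieces. Each piece is a subterm or a term with one hole, and contains no element of $A\cup B$.

An unmarked piece affects the automaton only through a state, or through a map from states to states. Replace each piece by a smallest piece with the same effect. There are finitely many possible effects, so the new term has $O(k)$ nodes. The accepted subsets of $A\cup B$ are unchanged.

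By Lemma 9, the new term encodes a graph in $\mathcal G$ with $O(k)$ vertices. By Lemma 15, its restriction to $A\cup B$ has mixing time $2^{\Omega(k)}$ for every fixed $\lambda$. ∎

### 4.4 Polynomially bounded $\lambda$: all monotone formulas

If $A\cup B$ has $m'$ elements and defect $D\ge1$, then every member contained in it omits at least $D$ elements. Therefore
$$\mu(\mathcal F)\le\binom{m'}D(1+\lambda)^{-D}\le3^{-D}\qquad\text{at }\lambda=3m'. \tag{6}$$
By Lemma 15, there is a constant $c$ such that a splice with $N$ nodes and defect $D$ gives $\tau^*(cN)=\Omega(2^{\Omega(D)})$. It remains to find small splices with large defect.

*Proof of Theorem 4, part 1.* Consider only combs. As before, we can decide whether their splices have bounded defect. If so, Lemma 14 gives $\tau^*(n)\le n^{O(1)}$.

Otherwise, for each $j$ take a smallest comb splice of defect at least $j$. For a node $u$ and a state $\alpha$, let $d_u(\alpha)$ be the least number of deletions from $(A\cup B)\cap U_u$ that makes the automaton reach $\alpha$ at $u$. Let it be $\infty$ if this is impossible. The *profile* of $u$ records:

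- whether $v$ lies in the subterm at $u$;
- the two states produced at $u$ by $A$ and by $B$;
- the numbers $\min\{j,d_u(\alpha)\}$ for all states $\alpha$.

At a node with children $u_1,u_2$, the number $d_u(\alpha)$ is the minimum of $d_{u_1}(\alpha_1)+d_{u_2}(\alpha_2)$ over the applicable transitions. So the profile of a node is determined by its label, whether it is $v$, and the profiles of its children.

Suppose two nodes on the leftmost path had the same profile. Replacing the upper subterm by the lower one would retain $v$ and preserve the profile of the root. This would give a smaller comb splice of defect at least $j$.

There are at most $2q^2(j+1)^q$ profiles, so our splice has $O(j^q)$ nodes. Hence $\tau^*(n)\ge2^{\Omega(n^{1/q})}$. ∎

For general terms this argument bounds only the height, which is too weak. We apply it to a coarser measure of a repair.

*Proof of Theorem 4, part 2.* Define the *Strahler number* $\sigma(X)$ of a set $X$ of leaves as follows. A leaf has value $1$ if it is in $X$ and $0$ otherwise. A node whose children have values $a,b$ has value
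$$a\star b=\begin{cases}a+1&\text{if }a=b>0,\\ \max\{a,b\}&\text{otherwise.}\end{cases}$$
Then $\sigma(X)$ is the value of the root. For nonempty $X$ in a term of height $h$,
$$2^{\sigma(X)-1}\le|X|\le(h+1)^{\sigma(X)-1}. \tag{7}$$
Both bounds follow by induction on $h$. For the upper bound, a node of value $\sigma\ge2$ has a child of value at most $\sigma-1$, and $h^{\sigma-1}+h^{\sigma-2}\le(h+1)^{\sigma-1}$.

Let the *rank* of a splice be the least Strahler number of a repair. Suppose the ranks are bounded. By (7), splices in terms of height $O(\log n)$ have defect $(\log n)^{O(1)}$. Lemmas 9 and 14 then give $\tau^*(n)\le\exp((\log n)^{O(1)})$.

Suppose the ranks are unbounded, and take a smallest splice of rank at least $j$. Define profiles as in part 1, but let $d_u(\alpha)$ be the least Strahler number of a suitable deletion set. The operation $\star$ is nondecreasing in both arguments, so the recurrence holds with $\star$ in place of addition. It also respects truncation at $j$.

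The same replacement argument shows that no root-to-leaf path repeats a profile. The splice therefore has height $O(j^q)$ and $2^{O(j^q)}$ nodes. By (7), its defect is at least $2^{j-1}$. Choosing $j=\Theta((\log n)^{1/q})$ gives
$$\tau^*(n)\ge\exp\exp\big(\Omega((\log n)^{1/q})\big).$$

Finally, we show that boundedness of the ranks is decidable. Choose one preferred child at each internal node. For each leaf of $X$, count the steps to nonpreferred children on its path from the root. For nonempty $X$, the least possible maximum of these counts is $\sigma(X)-1$. This follows by induction, preferring a child of larger value.

So, up to an additive constant, the rank is the value of the following cost MSO sentence: "if $(v,A,B)$ is a splice, there are a repair $X$ and a choice of preferred children such that every set $Y$ of nonpreferred nodes on a path from the root to a leaf of $X$ has $|Y|\le N$." Apply Lemma 10. ∎

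## 5 Examples limiting the gap theorems

This section proves Theorem 5.

### 5.1 Quasipolynomial mixing on trees

Label the vertices of a tree red or blue. Let $\mathcal F$ consist of the sets of leaves in which no two leaves are within distance two, and any two leaves at distance three have the same colour. The obstructions have size at most two.

**Upper bound.** Trees have pathwidth $O(\log n)$. So there is a vertex order in which each prefix has only $O(\log n)$ *boundary* vertices, meaning vertices with a neighbour outside the prefix. Let $A$ and $B$ be members inside and outside a prefix.

A path of length at most three from $A$ to $B$ contains a boundary vertex, which equals or is adjacent to one of its ends. Each closed neighbourhood contains at most one element of $A$ and one of $B$. Deleting these elements around every boundary vertex repairs $A\cup B$. Lemma 14 gives $\tau^*_\lambda(n)\le n^{O(\log n)}$.

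**Lower bound.** We imitate the low-temperature slowdown of spin systems on trees [3], using many leaves to simulate a large $\lambda$. Take a complete binary *skeleton* with $N=2^h-1$ nodes. Attach $N^2$ red leaves and $N^2$ blue leaves to each node. A state makes each skeleton node red, blue or vacant according to its selected leaf, and no red node is adjacent to a blue node.

If a set of skeleton nodes has at most $e$ boundary edges, its size is a sum of at most $e+1$ signed subtree sizes $\pm(2^i-1)$. There are at most $\binom{2h+e+1}{e+1}$ such sums. For a small constant $\varepsilon$, $e=\lfloor\varepsilon h\rfloor$ and large $h$, this is less than $N-1$. So there is an $s$ with $0<s<N$ such that every set of $s$ nodes has more than $\varepsilon h$ boundary edges. A state with exactly $s$ red nodes then has at least $\varepsilon h/3$ vacant nodes.

Removing $z$ vacant nodes leaves at most $2z+1$ components, each of one colour. So the states with $z$ vacant nodes have weight at most
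$$N^z2^{2z+1}(N^2\lambda)^{N-z}=2(N^2\lambda)^N\left(\frac4{N\lambda}\right)^z .$$
The states with exactly $s$ red nodes therefore have weight at most $(N^2\lambda)^NN^{-\Omega(\log N)}$. They separate the states with fewer red nodes from those with more. Each of these two sets has weight at least $(N^2\lambda)^N$. The tree has $O(N^3)$ vertices, so Lemma 7 gives $\tau_\lambda(n)\ge n^{\Omega(\log n)}$. This proves part 1.

### 5.2 Two competing pieces

The remaining examples have a common form. The input consists of two rooted trees, called *pieces*, whose roots are labelled as such and joined by an edge. Let $\psi$ be an MSO property of vertex subsets of a piece. Assume that $\psi$ is preserved by adding vertices and fails for the empty set. The family consists of the sets that do not satisfy $\psi$ in both pieces.

The *cost* of a piece is the least number of deletions from its full vertex set that makes $\psi$ fail. Let $c(n)$ be the largest cost of a piece with at most $n$ vertices.

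Every set has defect at most $c(n)$, so Lemma 14 applies. Conversely, take two copies of an extremal piece as $A$ and $B$, and use (6) and Lemma 15 with $W=4$. When $c(n)\to\infty$, we obtain
$$2^{\Omega(c(\lfloor n/6\rfloor))}\le\tau^*(n)\le n^{O(c(n))}. \tag{8}$$

**Part 2.** Use pieces whose leaves all have depth $k$. These inputs have bounded pathwidth. Let $\psi$ say that every internal node has a selected child. The cost is the least number of children of an internal node, so $c(n)=\Theta(n^{1/k})$. Apply (8).

**Part 3.** Use pieces in which labels split the children of each internal node into two nonempty *groups*. A leaf is *true* if it is selected. An internal node is true if all children in one of its groups are true. Let $\psi$ say that the root is true and that every group contains a selected vertex.

Let $\delta$ be the least size of a group. Deleting that group shows that the cost is at most $\delta$. If $\delta\ge2$, we can also make a node false by recursively making false, in each of its groups, the child with the smallest subtree. Subtree sizes fall by a factor of at least $\delta$ at each level. So this deletes at most $2^{\log_2n/\log_2\delta}$ leaves. The smaller of the two bounds is at most $2^{\sqrt{\log_2n}}$.

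Conversely, take the complete piece of depth $j$ with all groups of size $2^j$. It has $2^{O(j^2)}$ vertices. Emptying a group takes $2^j$ deletions, and so does making the root false. Hence $c(n)=2^{\Theta(\sqrt{\log n})}$, and (8) proves part 3.

### 5.3 $\lambda=1$: undecidability with restrictions

We use two known results.

- It is undecidable whether a probabilistic finite automaton, with one start state and transition probabilities in $\{0,\frac12,1\}$, accepts some nonempty word with probability greater than $1/2$ ([9]; see [17, Theorem 1]).
- At $\lambda=1$, a downward-closed family containing a fraction $\gamma$ of all subsets of an $m$-element set mixes in time $O(m^3/\gamma^2)$ [11, Corollary 1.2].

Such an automaton uses one fair coin per letter. A *gadget* is a labelled path spelling a word of length $\ell\ge1$, with two vertices per letter. We define its output by a variant of von Neumann's pairing of coin tosses.

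Find the first letter whose two vertices are both selected or both unselected, and output $1$ or $0$ respectively. If there is no such letter, use the first vertex of each pair as the coin for that letter, and output $1$ exactly when the automaton accepts.

The output is nondecreasing in the selected set. Adding a vertex after the deciding letter changes nothing. Adding one at the deciding letter is possible only when the output is $0$. Any other addition makes the output $1$.

If the automaton accepts the word with probability $a$, then a uniformly random set gives output $1$ with probability
$$\tfrac12+2^{-\ell}\left(a-\tfrac12\right).$$

Now use the construction of Section 5.2. A piece is a tree of three-input majority gates with gadgets as its inputs, and $\psi$ says that its output is $1$.

Suppose no nonempty word has $a>1/2$. Then every gadget, and hence every piece, outputs $1$ with probability at most $1/2$. Restricting the ground set can only lower this probability. So every restriction has density at least $3/4$, and $\tau_1^*(n)=O(n^3)$.

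Suppose some word has $a>1/2$. Use its gadget at all inputs of a complete majority tree of depth $h$, which has $O(3^h)$ vertices. The probability $x_h$ of output $0$ satisfies $x_0<1/2$ and $x_{h+1}=3x_h^2-2x_h^3$. Hence $x_h\to0$, and then $x_h\le\exp(-\Omega(2^h))$. For two such pieces, $\mu(\mathcal F)\le2x_h$. Lemma 15 gives $\tau_1^*(n)\ge\exp(\Omega(n^{\log_32}))$. This completes the proof of Theorem 5. ∎

## Appendix A: Discussion and open questions

### A.1 The role of the hypotheses

Restrictions are essential to Theorems 3 and 4. Without them, Theorem 1 rules out decidability, even for bounded obstructions and even when polynomial dependence on $\hat\lambda$ is required.

Restrictions alone are not enough. By Section 5.3, the problem remains undecidable at $\lambda=1$ when obstructions may be large. Theorem 3 avoids this by bounding the obstructions, and Theorem 4 by letting $\lambda$ grow.

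### A.2 Open questions

1. Within the first alternative of Theorem 3, is it decidable whether the mixing time is polynomial? By [13] and Theorem 5, both polynomial and $n^{\Theta(\log n)}$ behaviour occur there.
2. For obstructions of unbounded size, is it decidable whether $\tau_\lambda^*(n)$ is polynomial for every fixed $\lambda$?
3. Our gap theorems need downward closure, or upward closure after complementing and inverting $\lambda$. Do they have analogues for the chains of [13] on maximal independent sets and maximal $b$-matchings?
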